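# Geometric Invariance in Deep ReLU Networks: An Exponential Separation by Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric invariance hypothesis (GIH) of Movahedi, Orvieto and Moosavi-Dezfooli says that training leaves the input geometry of a network unchanged in directions where its initial average geometry is small. We construct a counterexample with an exponential gap. The model is an unpadded, bias-free ReLU CNN of depth $L$ and large polynomial width, with one normalization layer before a readout that is initialized small. All layers are trained by gradient flow on the squared error. The corner pixel carries a fraction $9^{-L}\operatorname{poly}(L)$ of the initial geometry. On isotropic Gaussian images with balanced labels determined by the colour of that pixel, we prove that its geometry stays exponentially small, and the loss stays trivial, for exponentially long. A label-preserving augmentation, which changes the data covariance only by polynomial factors, reverses both conclusions. Averaged over a polynomial training time, the test loss on the original distribution is at most $\epsilon$ and the corner geometry is at least $1-3\sqrt\epsilon$. The proof rests on an exact identity between training and test loss that holds at any distance from initialization. A second construction breaks the invariance without normalization, when the geometry is probed on test inputs.

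## 1 Introduction

Movahedi et al. (2025) summarize an architecture by its *average geometry* $\mathbf G^t$, the second moment of the input gradient at training time $t$. For two shallow models they analyze its derivative at $t=0$ and obtain a multiple of $\mathbf{GSG}$, where $\mathbf G=\mathbf G^0$ and $\mathbf S$ is the data covariance. Their Conjecture 2, the GIH, extends this picture to all architectures and all times. It says that the geometry moves only within the leading eigenspace of $\mathbf{GSG}$. They infer that a network cannot place a decision boundary in the remaining directions.

Consider a deep CNN that must classify an image of independent Gaussian pixels by the colour of its corner pixel. Of the $9^L$ spatial paths through $L$ layers of $3\times3$ filters, one reaches that corner. The discriminative directions are therefore exponentially far down the spectrum of $\mathbf G$, and GIH predicts failure. Now let the training images fade away from the corner at a random rate. The labels are unchanged, the pixels are still uncorrelated, and the corner is still exponentially far down the spectrum of $\mathbf{GSG}$. GIH makes the same prediction, which leads us to ask:

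> *Do the initial geometry and the data covariance determine, even up to polynomial factors, how long a direction stays invariant?*

They do not. The first training distribution keeps the corner invariant for exponential time, and the second releases it in polynomial time.

**Related Works.** Ortiz-Jiménez et al. (2020) introduced the ranking of directions by $\mathbf G$. Luo et al. (2016) showed that the initial sensitivity of a deep CNN decays like a Gaussian across its receptive field, and observed experimentally that the sensitive region grows during training. Convergence proofs for deep ReLU networks such as that of Allen-Zhu et al. (2019) keep the weights near initialization. We use their stability argument for our lower bound and for a short opening phase of training, after which our analysis needs no such restriction. App. A.1 gives further credits.

**Contributions.** For the network of Section 2, with large depth $L$ and width $n\ge L^{60}$, we prove the following.

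- On Gaussian data, the corner geometry stays exponentially small and the loss stays trivial until time $1.05^L/n$ (Theorem 3.2).
- With augmentation, the time-averaged test loss falls to $\epsilon$ by time $9nL^8/\epsilon$, and the invariance asserted by GIH fails under Gaussian probing (Corollary 4.4). This follows from a bound that holds for general image distributions (Theorem 4.3).
- Without normalization, a different augmentation breaks the invariance at some time below $nL^{O(1/\epsilon)}$, under probing by test inputs (Theorem 5.1).

App. A.3 lists the limitations.

## 2 The Geometry of a Deep ReLU Network

### 2.1 Notations

An image $x$ has pixels $x_i\in\mathbb R^3$ indexed by $i\in\{0,\dots,2L\}^2$, so its dimension is $D=3(2L+1)^2$. We write $|i|=i_1+i_2$. The corner pixel is $x_0$, its colour is $\hat x_0=x_0/\|x_0\|\in\mathbb S^2$, and $U$ is the space of images supported on it. With $\sigma$ the ReLU and $j$ ranging over $\{0,1,2\}^2$, the hidden layers are

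$$h_i^0=\sigma(Bx_i)\in\mathbb R^n,\qquad h_i^\ell=\sigma\Big(\sum_jW_{\ell,j}h_{i+j}^{\ell-1}\Big)\in\mathbb R^n,\qquad i\in\{0,\dots,2(L-\ell)\}^2 .$$

Layer $L$ has a single position, $h=h_0^L$. RMS normalization with stabilizer $\lambda=9^{-L}$ and a linear readout give

$$f_\theta(x)=\sqrt n\,w^\top H_\theta(x),\qquad H_\theta=\frac{h}{\sqrt{\|h\|^2+n\lambda^2}} .$$

The entries of $\theta=(B,W,w)$ start as independent centred Gaussians. Those of $B$ and $W$ have the He variances $2/3$ and $2/(9n)$, and those of $w$ have variance $n^{-2}$.

The training loss $\mathcal L$ is the mean of $\frac12(f_\theta(x)-y)^2$ over the training distribution. Gradient flow means any solution of $\dot\theta\in-\partial\mathcal L(\theta)$ that is measurable in $\theta_0$, where $\partial$ is the Clarke subdifferential. Locally Lipschitz semialgebraic functions obey the chain rule along absolutely continuous curves (Davis et al., 2020). So do their expectations when the local Lipschitz constants are integrable (Bolte et al., 2023). Our data always satisfy $|y|\le1$ and $\mathbb E\|x\|^2<\infty$, so

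$$\tfrac{d}{dt}\mathcal L(\theta_t)=-\|\dot\theta_t\|^2\ \text{ a.e.},\qquad \|\theta_{t'}-\theta_t\|^2\le(t'-t)\big(\mathcal L(\theta_t)-\mathcal L(\theta_{t'})\big).\tag{1}$$

Since $\nabla_w\mathcal L$ is continuous, we also have $\dot w=-\nabla_w\mathcal L$.

Unless stated otherwise, $L$ is sufficiently large and $n\ge L^{60}$. The letters $c,C$ denote positive absolute constants. Matrix norms are operator norms, and $\|\theta\|$ is Euclidean.

### 2.2 Definitions

**Definition 2.1.** The *average geometry* (Movahedi et al., 2025) is $\mathbf G^t=\mathbb E[\nabla_xf_{\theta_t}(x)\nabla_xf_{\theta_t}(x)^\top]$. The expectation is over the initialization and a probe $x$, which is $\mathcal N(0,I)$ except in Section 5. The *corner geometry* is its trace on $U$:
$$\Gamma^t=\mathbb E\|\nabla_{x_0}f_{\theta_t}(x)\|^2 .$$

**Definition 2.2.** A *labelling* is a measurable map $y:\mathbb S^2\to\{\pm1\}$ of mean zero. Its *Gaussian task* has inputs $x\sim\mathcal N(0,I)$ and labels $y(\hat x_0)$.

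Examples are the linear labelling $\operatorname{sgn}(v_1)$ and the XOR labelling $\operatorname{sgn}(v_1v_2)$.

**Definition 2.3.** Let $(M_sx)_i=s^{|i|}x_i$. The *faded version* of a distribution of pairs $(x,y)$ is the law of $(M_sx,y)$, where $s$ is independent with density $\beta s^{\beta-1}$ on $(0,1]$ and $\beta=L^{-7}$.

We write $\mathcal R$ for the loss on the original, unfaded distribution.

## 3 Geometric Invariance on Isotropic Data

We first check that GIH declares the corner invariant for both training distributions.

**Proposition 3.1.** We have
$$\Gamma^0\le\frac{3D}{n}\,9^{-L},\qquad \frac1{nL^2}\le\operatorname{Tr}\mathbf G\le\frac{3D}n .$$
The input covariance of the Gaussian task, and that of its faded version, satisfies $cL^{-8}I\preceq\mathbf S\preceq I$. In both cases every unit $u\in U$ has
$$u^\top\mathbf{GSG}\,u\le CL^{14}\,9^{-L}\,\|\mathbf{GSG}\| .$$

Without augmentation, this prediction is correct for an exponentially long time.

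**Theorem 3.2.** Train on the Gaussian task of any labelling. For all $t\le1.05^L/n$,
$$\Gamma^t\le10\cdot0.95^{2L},\qquad \mathbb E\,\mathcal R(\theta_t)\ge\tfrac12-4\cdot0.95^L .$$

The zero predictor has loss $\frac12$. The idea of the proof is that a single tap $W_{\ell,0}$ has norm about $2\sqrt2/3<1$. Every network near initialization therefore has exponentially small correlation with the label. The flow has almost no loss to spend on movement, and so it remains near initialization. The proofs are in App. A.2.2 and A.2.3.

## 4 The Failure of the Geometric Invariance Hypothesis

### 4.1 An identity between training and test loss

**Lemma 4.1.** Let $X$ be a linear map on parameters, and put $\theta^s=e^{(\log s)X}\theta$. Let $\beta>0$ and let $\mathcal R$ be continuous. Suppose that
$$\mathcal L(\theta)=\int_0^1\mathcal R(\theta^s)\,\beta s^{\beta-1}ds$$
is locally Lipschitz. Then every $\zeta\in\partial\mathcal L(\theta)$ satisfies
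$$\langle\zeta,X\theta\rangle=\beta\big(\mathcal R(\theta)-\mathcal L(\theta)\big).$$

**Proof.** A change of variables gives $\mathcal L(\theta^r)=r^{-\beta}\int_0^r\mathcal R(\theta^s)\beta s^{\beta-1}ds$. Differentiating at $r=1$ proves the claim wherever $\mathcal L$ is differentiable. The right side is continuous in $\theta$, so the claim passes to limits of gradients and to their convex hull. ∎

The lemma applies to our network because fading an image has the same effect as shrinking the filter taps that point away from the corner.

**Proposition 4.2.** Let $Q(\theta)=\sum_{\ell,j}|j|\,\|W_{\ell,j}\|_F^2$. Train on the faded version of any distribution. For every width, depth and initialization,
$$\int_0^T\big(\mathcal R(\theta_t)-\mathcal L(\theta_t)\big)dt=\frac{Q(\theta_0)-Q(\theta_T)}{2\beta}\le\frac{Q(\theta_0)}{2\beta}.$$

**Proof.** Let $\theta^s$ replace each $W_{\ell,j}$ by $s^{|j|}W_{\ell,j}$. Positive homogeneity of $\sigma$ gives, by induction on $\ell$,
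$$h_i^\ell(M_sx;\theta)=s^{|i|}\,h_i^\ell(x;\theta^s).$$
Hence $f_\theta(M_sx)=f_{\theta^s}(x)$ for every $x$, and Lemma 4.1 applies with $X\theta=\frac12\nabla Q(\theta)$. It gives $\frac d{dt}Q(\theta_t)=-2\beta(\mathcal R-\mathcal L)$. Integrate, and use $Q\ge0$. ∎

As long as the original images have higher loss than the training images, the nonnegative quantity $Q$ must fall. This cannot continue for long, however small the initial influence of the corner.

### 4.2 Learning in the invariant directions

Call an image *typical* if $\|x_0\|\ge2^{-L}$ and $\|x\|\le2^L$.

**Theorem 4.3.** Fix a polynomial $g$ with $|g|\le1$ on $\mathbb S^2$, and let $L\ge L_0(g)$. Take any distribution with $|y|\le1$ and $\mathbb E\|x\|^2<\infty$ whose atypical images have probability at most $L^{-5}$. Train on its faded version. For every $T>0$,
$$\frac1T\int_0^T\mathbb E\,\mathcal R(\theta_t)\,dt\ \le\ \frac12\mathbb E\big(g(\hat x_0)-y\big)^2+\frac CL+\frac{3nL^8}{T}.$$
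Here $\hat x_0$ may be chosen arbitrarily when $x_0=0$.

Most faded images are almost supported on the corner, and normalization brings their features to unit scale. The network fits them almost immediately, and the training loss stays small afterwards. Proposition 4.2 then transfers this bound to the original images. The full proof is in App. A.2.4.

**Corollary 4.4.** Fix a labelling $y$ and $\epsilon\in(0,1/9)$. Let $L\ge L_0(y,\epsilon)$ and $T\ge9nL^8/\epsilon$.

**(a)** Training on the faded Gaussian task gives
$$\frac1T\int_0^T\mathbb E\,\mathcal R(\theta_t)\,dt\le\epsilon,\qquad \frac1T\int_0^T\Gamma^t\,dt\ge1-3\sqrt\epsilon .$$

**(b)** Train instead on the faded version of the empirical distribution of $m\ge\operatorname{poly}(n,L,1/\epsilon)$ independent examples. With probability at least $1-\epsilon$ over the sample, the classification error on the Gaussian task, averaged over initialization and $t\in[0,T]$, is at most $3\epsilon$.

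**Proof.** Choose a polynomial $g$ with $|g|\le1$ and $\frac12\mathbb E(g-y)^2\le\epsilon/3$. Theorem 4.3 gives the first bound in (a).

The label depends only on $x_0$ and has mean zero and variance one. The Gaussian Poincaré inequality in $x_0$ therefore gives
$$(\mathbb E_x fy)^2\le\mathbb E_x\operatorname{Var}_{x_0}f\le\mathbb E_x\|\nabla_{x_0}f\|^2 .\tag{2}$$
Since $\mathbb E_xfy\ge1-\sqrt{2\mathcal R}$, the left side is at least $1-2\sqrt{2\mathcal R}$. Jensen's inequality finishes (a).

For (b), $\operatorname{sgn}f=\operatorname{sgn}(w^\top h)$ has polynomially many parameters and is computed by polynomially many arithmetic operations and comparisons. Its VC dimension is therefore $\operatorname{poly}(n,L)$ (Goldberg and Jerrum, 1995). With probability at least $1-\epsilon$, three things hold:

- Empirical and true classification errors differ by at most $\epsilon$ for all $\theta$.
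- The empirical loss of $g$ is at most $\epsilon/2$.
- At most a fraction $L^{-5}$ of the sample is atypical.

Theorem 4.3 then bounds the averaged empirical loss by $\epsilon$. Classification error is at most twice the loss. ∎

At $n=L^{60}$, the corner geometry thus rises in polynomial time from below $9^{-L}$ to at least a constant, which far exceeds the trace of the whole initial geometry. This contradicts the invariance asserted by GIH.

The effect is more than a rescaling of the network. Since $\mathbb E_x\operatorname{Var}(f\mid x_0)\le2\mathcal R$, all other pixels together account on average for at most $2\epsilon$ of the output variance. The decision boundary lies in the directions that GIH excludes.

## 5 Removing the Normalization

Normalization makes images in $U$ easy to fit. One might therefore hope to rescue GIH by excluding normalization, or by requiring a direction to be small under every probe. Neither restriction is enough.

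In this section $f_\theta=w^\top h$, with the same initialization. For $r\in[0,1]$ and $v\in\mathbb S^2$, let $x^{r,v}$ be the image with pixels $r^{|i|}v$, where $0^0=1$. So $x^{0,v}$ lies in $U$, and $x^{1,v}$ is constant. The colour $v$ is always uniform.

**Theorem 5.1.** Without normalization, $\Gamma^0\le9^{-L}/n$ for every probe with $x_0\ne0$ almost surely.

Fix a labelling $y$ and $\epsilon\in(0,1/9)$, and let $L\ge L_0(y,\epsilon)$. Train on $(x^{1-s,v},y(v))$, where $s$ has density $\beta s^{\beta-1}$ and now $\beta=\epsilon/(200\log L)$. Let $\mathcal R$ be the loss on $(x^{0,v},y(v))$, and probe with $x^{0,v}$. Then at some deterministic time $t\le nL^{C/\epsilon}$,
$$\mathbb E\,\mathcal R(\theta_t)\le\epsilon,\qquad \Gamma^t\ge1-3\sqrt\epsilon .$$

On these images, spreading the colour outwards is again equivalent to a linear change of the filters. Its generator is not symmetric, so the proof replaces $Q$ by a path-length estimate (App. A.2.5).

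## 6 Conclusion and Future Work

For one network and one labelling, two training distributions with polynomially comparable covariances give exponential and polynomial periods of invariance. A version of GIH that holds throughout training must therefore use more about the data than the size of $\mathbf S$ in each direction, or restrict the architecture or the training time.

It remains open whether polynomially many discrete gradient steps suffice, and whether the separation extends to networks with pooling or skip connections.

## A Appendix

### A.1 Related Works

Differentiating a loss along a parameter symmetry is the standard route to conservation laws of gradient flow (Du et al., 2018; Kunin et al., 2021). Proposition 4.2 uses that idea for a transformation that changes the loss, with the augmentation chosen so that the change is exactly the gap between test and training loss.

Easy examples and augmentation are known to help feature learning in shallow networks (Daniely and Malach, 2020; Shen et al., 2022; Abbe et al., 2023). Here the depth grows, all layers share one learning rate, and the training distribution is fixed throughout. Shamir (2019) proved training times exponential in depth for scalar linear networks.

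Writing filters as polynomials, as we do in App. A.2.5, is standard for linear CNNs (Kohn et al., 2022). Diederen et al. (2026) use it to prove convergence to a critical point. Floros et al. (2026) extend the average geometry to diffusion models.

### A.2 Proof of theorems

#### A.2.1 Lemmas

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^3}$. This property survives a union bound over $e^{O(L^2)}$ events. Let $\mathcal B$ be the ball of radius $\omega=L^{-25}$ about $\theta_0$. The standard bound on Gaussian matrix norms gives, w.o.p.,

$$\sqrt n\|w_0\|\le2,\qquad\text{and}\qquad \|B\|\le\sqrt n,\quad\|W_{\ell,j}\|\le0.945\ \text{ throughout }\mathcal B.\tag{3}$$

On this event, $h/\sqrt n$ and $H$ are $C^L$-Lipschitz in $x$ throughout $\mathcal B$. At initialization, their Lipschitz constants have fourth moments at most $C^L$.

Fix $x\neq0$. Define $q_i^0=\|x_i\|^2/3$ and $q_i^\ell=\frac19\sum_jq_{i+j}^{\ell-1}$. Then
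$$q(x):=q_0^L=\tfrac13\sum_i\lambda_i\|x_i\|^2,$$
where $\lambda_i\ge\lambda_0=\lambda$ is the probability that $L$ uniform taps sum to $i$. Some $\lambda_i$ is at least $3/D$, and a standard Gaussian pixel has $\mathbb E\|x_i\|^{-2}=1$. Hence
$$\mathbb E[1/q(x)]\le D\qquad\text{for }x\sim\mathcal N(0,I).\tag{4}$$

Call $(\ell,i)$ a *node* if $q_i^\ell>0$. All other activations vanish for every $\theta$, and there are at most $N=5L^3$ nodes. The rescaled activations $\bar h_i^\ell=h_i^\ell/\sqrt{nq_i^\ell}$ satisfy
$$\bar h_i^\ell=\sigma(\bar W_\ell z),\qquad z=(a_j\bar h_{i+j}^{\ell-1})_j,\qquad a_j=\sqrt{q_{i+j}^{\ell-1}/(9q_i^\ell)},\qquad \sum_ja_j^2=1,$$
where $\bar W_\ell=3(W_{\ell,j})_j$. At layer zero, take $z=x_i/\|x_i\|$ and $\bar W_0=\sqrt{3/n}\,B$. Every $\bar W_\ell$ starts with independent $\mathcal N(0,2/n)$ entries. With $\bar h=\bar h_0^L$, we have $H=\bar h/\sqrt{\|\bar h\|^2+\lambda^2/q}$.

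Let $\kappa(\cos\phi)=(\sin\phi+(\pi-\phi)\cos\phi)/\pi$ be the arc-cosine kernel (Cho and Saul, 2009), and let $\kappa_\ell$ be its $\ell$-th iterate. Since $\kappa'(\cos\phi)=1-\phi/\pi$, it is 1-Lipschitz. The first lemma is the usual kernel concentration (Daniely et al., 2016).

**Lemma A.1.** Fix nonzero images $x,x'$, with coefficients $a_j,a_j'$. At their common nodes, define
$$\tau_i^0=\kappa\big(\cos\angle(x_i,x_i')\big),\qquad \tau_i^\ell=\kappa\Big(\sum_ja_ja_j'\tau_{i+j}^{\ell-1}\Big).$$
W.o.p. at initialization, $|\langle\bar h_i^\ell(x),\bar h_i^\ell(x')\rangle-\tau_i^\ell|\le L^{-10}$ at all these nodes. In particular, $\|\bar h_i^\ell\|^2=1\pm L^{-10}$.

**Proof.** Given the earlier layers, the inner product is a sum of $n$ independent subexponential terms with total mean $\|z\|\|z'\|\kappa(\cos\angle(z,z'))$. By Bernstein's inequality, it is w.o.p. within $L^{-13}\|z\|\|z'\|$ of this mean. Applying this to equal inputs shows that all squared norms are $1\pm2L^{-12}$. Since $\kappa$ is 1-Lipschitz and $\sum_ja_ja_j'\le1$, the largest error then grows by at most $CL^{-12}$ per layer. ∎

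The second lemma adapts the sparse sign-change argument of Allen-Zhu et al. (2019).

**Lemma A.2.** Fix $x\ne0$. W.o.p., $\|\bar h_\theta(x)-\bar h_{\theta_0}(x)\|\le L^{-10}$ for all $\theta\in\mathcal B$.

**Proof.** At a node $\nu$, let $p_\nu=\bar W_\ell z$ be the initial preactivation and $\Pi_\nu$ its diagonal matrix of gates. Let $J_{\nu\mu}$ be the linearized map, with gates frozen, from the activation at a node $\mu$ in an earlier layer to the preactivation at $\nu$. Put $k=\lceil nL^{-7}\rceil$.

*Step 1: submatrices of $J_{\nu\mu}$.* Inject a fixed unit vector $e$ at $\mu$. At a later node the tangent vector has the form $\Pi\bar W_\ell\tilde z$, where $\|\tilde z\|$ is at most the largest tangent norm in the preceding layer. Flipping the sign of a row of $\bar W_\ell$ shows that, given the earlier layers,
$$\mathbb E\|\Pi\bar W_\ell\tilde z\|^2\le\|\tilde z\|^2 .\tag{5}$$
By Bernstein's inequality, the squared norm exceeds $(1+1/L)\|\tilde z\|^2$ with probability at most $e^{-cn/L^2}$. Outside these events, all tangent norms are at most 2.

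For a fixed unit $e'$, the variable $e'^\top J_{\nu\mu}e$ is then conditionally Gaussian with variance at most $8/n$. So $|e'^\top J_{\nu\mu}e|\le1/(4N)$ except with probability $e^{-cn/L^6}$.

Take a union bound over $\frac14$-nets on all pairs of supports of size $k$. There are $e^{O(nL^{-7}\log L)}$ pairs of net points. Thus w.o.p. every $k\times k$ submatrix of every $J_{\nu\mu}$ has norm at most $1/(2N)$. Partitioning into blocks gives $\|J_{\nu\mu}\|\le L^7/(2N)\le L^4$.

*Step 2: small preactivations.* Let $\tau_*=L^{-7}/(10\sqrt n)$. When $\|z\|\ge1/2$, a coordinate of $p_\nu$ lies in $[-\tau_*,\tau_*]$ with conditional probability at most $L^{-7}/8$. By Lemma A.1 and Chernoff's bound, w.o.p. each $p_\nu$ has at most $k/2$ such coordinates.

*Step 3: induction.* Let $\theta\in\mathcal B$ change the preactivation at $\nu$ by $\delta_\nu$. The activation changes by $\Pi_\nu\delta_\nu+\rho_\nu$. Coordinatewise, $|\rho_\nu|\le|\delta_\nu|$, and $\rho_\nu$ vanishes wherever $|\delta_\nu|<|p_\nu|$. Unrolling the layers gives
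$$\delta_\nu=\Big(\xi_\nu+\sum_\mu J_{\nu\mu}\Pi_\mu\xi_\mu\Big)+\sum_\mu J_{\nu\mu}\rho_\mu,\tag{6}$$
where $\xi_\nu$ is the change in $\bar W_\ell$ applied to the perturbed $z$.

Put $b=6\omega NL^4=30L^{-18}$. Suppose that in all earlier layers $\|\delta_\mu\|\le400L^{-11}$, and that $\rho_\mu$ is $k$-sparse with norm at most $2b$. Then each $\xi$ in (6) has norm at most $6\omega$, so the bracket has norm at most $b$. Therefore
$$\|\delta_\nu\|\le b+2bNL^4\le400L^{-11}.$$
At most $CnL^{-8}\le k/2$ coordinates of $\delta_\nu$ exceed $\tau_*$ in magnitude, so $\rho_\nu$ is $k$-sparse by Step 2. Restricting (6) to its support and using Step 1 gives $\|\rho_\nu\|\le b+N\cdot2b/(2N)=2b$.

This closes the induction. The lemma follows because $\sigma$ is 1-Lipschitz. ∎

**Lemma A.3.** We have $1-\kappa_L(0)\sim9\pi^2/(2L^2)$. Let $K$ be the integral operator with kernel $\kappa_{L+1}(v^\top v')$ for the uniform probability measure on $\mathbb S^2$. For every fixed polynomial $g$ there is $\alpha$ with $K\alpha=g$ and $\|\alpha\|_{L^2}\le L^{3+o(1)}$.

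**Proof.** Write $\kappa_\ell(0)=\cos\phi_\ell$. Since $\kappa(\tau)>\tau$ for $\tau<1$, the angles decrease to zero. Taylor expansion gives $\phi_{\ell+1}=\phi_\ell-\phi_\ell^2/(3\pi)+O(\phi_\ell^3)$. Hence $\phi_\ell\sim3\pi/\ell$, as in Hayou et al. (2019). This proves the first claim, and it also gives
$$\gamma:=\kappa_{L-1}'(0)=\prod_{\ell=0}^{L-2}(1-\phi_\ell/\pi)=L^{-3+o(1)} .$$

The Taylor coefficients of $\kappa$ are nonnegative, and they are positive in degree one and in all even degrees. So all coefficients of $\kappa_2$ are positive, and its integral operator $K'$ is strictly positive definite. The series $\kappa_{L+1}=\kappa_{L-1}\circ\kappa_2$ dominates $\gamma\kappa_2$ coefficientwise, which gives $K\succeq\gamma K'$.

Both operators are diagonal in spherical harmonics, so they preserve the finite-dimensional space of polynomials of degree at most $\deg g$. Inverting $K$ on that space gives $\alpha$. ∎

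#### A.2.2 Proof for Proposition 3.1

Let $u$ be a unit vector supported on pixel $i$. Iterating (5) in the original scaling gives
$$\mathbb E_{\theta_0}\|\partial_uh\|^2\le n\lambda_i/3 .\tag{7}$$
Averaging over $w$ gives $u^\top\mathbf Gu=\frac1n\mathbb E\|\partial_uH\|^2$. Moreover,
$$\|\partial_uH\|\le\|\partial_uh\|\big/\max(\|h\|,\sqrt n\lambda).\tag{8}$$

By Lemma A.1, $\|h\|^2\ge nq/2$ w.o.p. By (4) and (7), this event contributes at most $\frac23D\lambda_i$ to $\mathbb E\|\partial_uH\|^2$. Its complement contributes at most $C^Le^{-cL^3}$. Hence $u^\top\mathbf Gu\le D\lambda_i/n$, which gives the upper bounds on $\Gamma^0$ and $\operatorname{Tr}\mathbf G$.

For the lower bound, the Poincaré inequality gives
$$\operatorname{Tr}\mathbf G\ge\mathbb E\operatorname{Var}_xf\ge\tfrac14\mathbb E\big(f(x)-f(-x)\big)^2=\tfrac1{4n}\mathbb E\|H(x)-H(-x)\|^2 .$$
We have $q(x)\ge\lambda$ with probability tending to one. For such $x$, Lemma A.1 shows that w.o.p. the squared norm is $2(1-\kappa_L(0))+O(L^{-10})$. Lemma A.3 now gives $\operatorname{Tr}\mathbf G\ge1/(nL^2)$.

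The faded covariance is diagonal, with entries $\mathbb Es^{2|i|}=\beta/(\beta+2|i|)\in[L^{-8}/9,1]$. Since $\|\mathbf G\|\ge1/(nL^2D)$, every unit $u\in U$ satisfies
$$u^\top\mathbf{GSG}u\le\|\mathbf G\|\,u^\top\mathbf Gu\le CL^6\lambda\|\mathbf G\|^2\le CL^{14}\lambda\|\mathbf{GSG}\| .\qquad∎$$

#### A.2.3 Proof for Theorem 3.2

Here $\mathcal L=\mathcal R$. Put $\eta=0.95^L$. Combine Lemmas A.1 and A.2 with Fubini's theorem and Markov's inequality. W.o.p., (3) holds and all $x$ outside a set of Gaussian measure $e^{-cL^3}$ satisfy $\|h_\theta(x)\|^2\ge nq(x)/2$ throughout $\mathcal B$. We work on this event.

The corner reaches the output only through $B$ and the taps $W_{\ell,0}$. So $h$ is $0.945^L\sqrt n$-Lipschitz in $x_0$. By (4) and (8), throughout $\mathcal B$,
$$\mathbb E_x\|\nabla_{x_0}f\|^2\le n\|w\|^2\,0.945^{2L}\big(2D+\lambda^{-2}e^{-cL^3}\big)\le n\|w\|^2\eta^2 .\tag{9}$$
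By (2), it follows that $|\mathbb E_xfy|\le\sqrt n\|w\|\eta$.

Consider times $t\le1/(n\eta)$ before the first exit from $\mathcal B$. Since $f$ is linear in $w$,
$$\tfrac d{dt}\|w\|^2=2\mathbb E_xfy-2\mathbb E_xf^2 .$$
This gives $\sqrt n\|w_t\|\le2+n\eta t\le3$. Hence $|\mathbb E_xfy|\le3\eta$, and integrating the same equation gives $\int_0^t\mathbb E_xf^2\le5/n$.

The function $E(t)=\mathcal R(\theta_t)-\frac12+3\eta$ is nonnegative and nonincreasing, and it is at most $\frac12\mathbb E_xf^2+6\eta$. Therefore
$$tE(t)\le\int_0^tE\le9/n .$$
By (1), the parameters move by at most $3/\sqrt n$ within any interval $[t,2t]$. The same bound holds on $[0,1/n]$, because $\mathcal L(\theta_0)\le5$. At most $L$ such intervals cover $[0,1/(n\eta)]$, and $3L/\sqrt n<\omega$. So the flow stays in $\mathcal B$ until time $1/(n\eta)\ge1.05^L/n$. Until then, $\mathcal R\ge\frac12-3\eta$ and (9) is at most $9\eta^2$.

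It remains to bound the contribution of the exceptional event to $\Gamma^t$. We always have
$$\|\nabla_{x_0}f\|\le\lambda^{-1}\,(\sqrt n\|w\|)\,(\|B\|/\sqrt n)\prod_\ell\|W_{\ell,0}\| .$$
By (1), each of the last $L+2$ factors exceeds its initial value by at most $1.05^L(1+\sqrt n\|w_0\|)$. Hölder's inequality bounds the fourth moment of the product by $e^{CL^2}$. The exceptional event thus contributes at most $e^{CL^2-cL^3}\le\eta^2$. Since $\mathcal R\ge0$, it lowers the bound on $\mathbb E\mathcal R$ by less than $\eta$. ∎

#### A.2.4 Proof for Theorem 4.3

*Step 1: a good readout.* For $v\in\mathbb S^2$, let $\Phi(v)=\bar h_{\theta_0}(x^{0,v})$, where $x^{0,v}\in U$ has corner pixel $v$. Apply Lemmas A.1 and A.2 on an $e^{-L^2}$-net of $\mathbb S^2$, and extend by the $C^L$ Lipschitz bound. W.o.p., for all $v,v'$ and all $\theta\in\mathcal B$,
$$|\langle\Phi(v),\Phi(v')\rangle-\kappa_{L+1}(v^\top v')|\le2L^{-10},\qquad \|\bar h_\theta(x^{0,v})-\Phi(v)\|\le2L^{-10}.$$
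Take $\alpha$ from Lemma A.3 and set $w^*=n^{-1/2}\int\alpha(v)\Phi(v)\,dv$. Then
$$\sup_v|\sqrt n\,w^{*\top}\Phi(v)-g(v)|\le L^{-6},\qquad n\|w^*\|^2\le2\|\alpha\|_{L^1}\le L^4 .$$

Suppose that $x$ is typical and $s\le e^{-L^2}$. Then $M_sx$ is within $2^Le^{-L^2}$ of its projection onto $U$, and that projection has $\lambda^2/q\le3(4/9)^L$. Since $\bar h$ is invariant under positive scaling of the image, throughout $\mathcal B$ we get
$$\|H_\theta(M_sx)-\Phi(\hat x_0)\|\le CL^{-10}.$$
With readout $w^*$, the output on these examples is within $L^{-5}$ of $g(\hat x_0)$.

The other examples have probability at most $L^{-5}+\beta L^2=2L^{-5}$. Their outputs are at most $L^2$ in magnitude, because $\|H\|\le1$. So with the hidden weights of any $\theta\in\mathcal B$, the readout $w^*$ has training loss at most
$$\mathcal L^*=\tfrac12\mathbb E(g(\hat x_0)-y)^2+C/L .$$

*Step 2: the opening phase.* Let $t_1=L^5/n$. On the event (3), $\mathcal L(\theta_0)\le5$. By (1), the flow moves at most $\sqrt{5t_1}<\omega$ before time $t_1$. During that time, convexity of $\mathcal L$ in $w$ gives
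$$\tfrac d{dt}\tfrac12\|w-w^*\|^2\le\mathcal L^*-\mathcal L(\theta_t).$$
Integrating, and using that the loss is nonincreasing,
$$\mathcal L(\theta_{t_1})\le\mathcal L^*+\frac{\|w_0-w^*\|^2}{2t_1}\le\mathcal L^*+\frac1L .$$
For every initialization, $\mathcal L(\theta_t)\le\frac12(1+\sqrt n\|w_0\|)^2$. So the exceptional event contributes a negligible amount, and $\mathbb E\mathcal L(\theta_t)\le\mathcal L^*+2/L$ for all $t\ge t_1$. For earlier times, $\mathbb E\mathcal L(\theta_t)\le2$.

*Step 3: transfer.* Since $\sum_j|j|=18$, we have $\mathbb EQ(\theta_0)=4nL$. Proposition 4.2 gives
$$\frac1T\int_0^T\mathbb E\,\mathcal R(\theta_t)\,dt\le\mathcal L^*+\frac2L+\frac{2t_1+2nL^8}{T},$$
which implies the theorem. ∎

#### A.2.5 Proof for Theorem 5.1

The bound on $\Gamma^0$ follows from (7) by averaging over $w$.

*Step 1: the identity.* Put $W_\ell(z_1,z_2)=\sum_jW_{\ell,j}z_1^{j_1}z_2^{j_2}$. On the input $x^{r,v}$, positive homogeneity gives
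$$h_i^\ell=r^{|i|}h_0^\ell,\qquad h_0^\ell=\sigma\big(W_\ell(r,r)\,h_0^{\ell-1}\big).$$
Let $\theta^s$ substitute $z_a\mapsto1-s(1-z_a)$, for $a=1,2$, in every filter. This substitution preserves $3\times3$ filters and defines a one-parameter linear group whose generator has $\|X\|\le C$. It satisfies $f_\theta(x^{1-s,v})=f_{\theta^s}(x^{0,v})$. Lemma 4.1 therefore gives, for almost every $t$,
$$\beta\,|\mathcal R(\theta_t)-\mathcal L(\theta_t)|\le C\|\theta_t\|\,\|\dot\theta_t\| .\tag{10}$$

*Step 2: the opening phase.* Choose a polynomial $g$ with $|g|\le1$ and $\frac12\mathbb E(g-y)^2\le\epsilon/4$. Take $\alpha$ from Lemma A.3, and set
$$w^*=\sqrt{3/n}\int\alpha(v)\,\bar h_{\theta_0}(x^{1,v})\,dv .$$

For the pair $x^{r,v},x^{1,v'}$, the kernel of Lemma A.1 starts from $\kappa(v^\top v')$ and applies $\tau\mapsto\kappa(c_r\tau)$ a total of $L$ times, where
$$c_r=\frac{\sum_jr^{|j|}}{3\big(\sum_jr^{2|j|}\big)^{1/2}}\in[0,1].$$
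Call its integral operator $K_r$, so that $K_1=K$. Comparing Taylor coefficients gives $0\preceq K_r\preceq K$. Both operators are diagonal in spherical harmonics, so $\|K_r\alpha\|_{L^2}\le\|g\|_{L^2}\le1$.

Apply the net argument of App. A.2.4 to $(r,v)$. W.o.p., $n\|w^*\|^2\le L^4$, $\mathcal L(\theta_0)\le5$, and throughout $\mathcal B$,
$$w^{*\top}h_\theta(x^{r,v})=\Big(\frac{1+r^2+r^4}3\Big)^{L}(K_r\alpha)(v)+O(L^{-6}).$$

The loss of $w^*$ is therefore at most 3 for each $r$. For $r\ge1-L^{-10}$, the prefactor and the kernel are within $CL^{-9}$ of their values at $r=1$, so the loss is at most $\epsilon/4+C/L$. The remaining values of $r$ have probability at most $10\beta\log L=\epsilon/20$. The training loss of $w^*$ is thus at most $0.4\epsilon+C/L$.

Step 2 of App. A.2.4 now applies, with $\mathbb E\mathcal L(\theta_0)^2\le C^L$ controlling the exceptional event. It gives $\mathbb E\mathcal L(\theta_t)\le\epsilon/2$ for all $t\ge t_1$.

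*Step 3: path length.* Define
$$\Lambda(t)=\big(\mathbb E\|\theta_{t_1}\|^2\big)^{1/2}+\int_{t_1}^t\big(\mathbb E\|\dot\theta_{t'}\|^2\big)^{1/2}dt' .$$
By (1), $\Lambda(t_1)^2\le CnL$. By Minkowski's inequality, $\Lambda(t)^2\ge\mathbb E\|\theta_t\|^2$.

Suppose that $\mathbb E\mathcal R(\theta_t)>\epsilon$ throughout $[t_1,T]$. Then (10) and Cauchy–Schwarz give $\Lambda\dot\Lambda\ge c\beta\epsilon$ on this interval. By (1),
$$-\tfrac d{dt}\mathbb E\mathcal L=\dot\Lambda^2\ge c\beta\epsilon\,\dot\Lambda/\Lambda .$$
The expected loss can fall by at most $\epsilon/2$, so $\Lambda(T)\le\Lambda(t_1)e^{C/\beta}$. Integrating $\Lambda\dot\Lambda\ge c\beta\epsilon$ then yields
$$c\beta\epsilon\,(T-t_1)\le\Lambda(T)^2\le CnL\,e^{C/\beta}.$$
Hence $\mathbb E\mathcal R(\theta_t)\le\epsilon$ at some $t\le nL^{C/\epsilon}$.

The restriction of $f$ to $U$ is Lipschitz and positively homogeneous. So $\langle\nabla_{x_0}f(x^{0,v}),v\rangle=f(x^{0,v})$ for almost every $v$. At the time just found,
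$$\Gamma^t\ge\mathbb Ef^2\ge(1-\sqrt{2\epsilon})^2\ge1-3\sqrt\epsilon .\qquad∎$$

### A.3 Limitations

The results concern gradient flow. We do not bound the sharpness of the loss along the trajectory, so we claim no step count for gradient descent. The exponent 60 in the width is not optimized, and the results are asymptotic in depth.

Both augmentations are designed as counterexamples. Most faded images are nearly supported on one pixel, and most training images in Section 5 are nearly constant. The guarantees of Section 4 are time averages, and that of Section 5 holds at one time.

We refute the assertion that the geometry stays unchanged outside the leading eigenspace, together with the predicted failure to generalize. We do not bound $\mathbf G^t$ from above on $U^\perp$, where we control only the output variance. We therefore do not identify the leading eigenvectors of $\mathbf G^t$ or of its derivative.
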